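# Polynomial time algorithm and hardness threshold for maximizing the mean separation of aircraft

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies $N$ aircraft, each of which must land within its own time interval. Bayen, Tomlin, Ye and Zhang maximize the smallest separation between two landings in polynomial time. The smallest separation is the power mean of order $p=-\infty$ of all pairwise separations, and we ask which other power means can be maximized. We answer this question for every fixed rational $p$. For $p\le 1$, a schedule within a factor $1-\varepsilon$ of the optimum over all arrival orders can be found in time polynomial in the input length and $\log(1/\varepsilon)$. For every $p>1$ the same task is NP-hard when the data are written in binary, although it has a closed form solution once the order is prescribed. The algorithm minimizes exactly, over integer schedules, any $L^\natural$-convex cost of the sorted landing times that can be evaluated in polynomial time. It also yields the lexicographically best list of consecutive gaps over all orders. Finally, we show that minimizing the number of pairs which violate a required separation is strongly NP-hard.

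## 1 INTRODUCTION

### 1.1 Origins of the question

Bayen, Tomlin, Ye and Zhang [1] model arrival metering by giving each aircraft a set of achievable landing times. When each set is an interval, they choose the landing times so as to maximize the smallest separation $\Delta$ between two aircraft, which serves as a buffer against disturbances. Their solution has two stages: a formula for a prescribed order of arrival, and a polynomial time search over all orders.

The smallest separation describes only the tightest pair. A schedule with one tight gap and a schedule in which every gap is tight can have the same $\Delta$, although the second is far more exposed to disturbances. A standard way to account for every pair is to replace the minimum by the power mean of order $p$. The values $p=-1,0,1,2$ give the harmonic, geometric, arithmetic and quadratic means, and $p\to-\infty$ gives back $\Delta$.

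We ask for which $p$ the search over all orders remains polynomial, and we show that the threshold is $p=1$. In particular, $N$ points confined to arbitrary overlapping intervals can be placed in polynomial time, to any prescribed number of digits in the objective, so as to minimize their Coulomb energy ($p=-1$) or to maximize the product of their distances ($p=0$).

### 1.2 Complexity of the problem, related work

For $p=-\infty$, feasibility is a scheduling problem with jobs of equal length [11], and the optimum is found by a search on $\Delta$ [1, 4]. For a prescribed order, Biedl et al. [3] maximize the list of consecutive gaps lexicographically. Several other criteria involving consecutive gaps can be optimized over all orders, often by dynamic programming [5].

Less is known when all pairs interact. Szögi and Kis [14] minimize a convex function of the load created by jobs of equal length. This covers the pair penalty $\max\{0,\Delta-|t_i-t_j|\}$, and hence $p=1$. The case $p=2$ is the maximization of variance over interval data, which is NP-hard [9]. We have not found the other finite exponents treated.

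The closest algorithmic result is due to Emmerich [8], who selects a subset of given size and minimum Riesz energy from a finite list of points on a line. He uses the submodularity of the energy in the sorted positions, as we do. In his problem all points share one feasible set, and the running time is polynomial in the number of candidate positions. Here each aircraft has its own interval, and the number of candidate times is exponential or infinite. We handle this by applying submodularity twice, first to cumulative landing counts and then to landing times. Cumulative counts are a known device for jobs of equal length [7], and the preservation of submodularity under partial minimization is due to Topkis [15].

On the hardness side, the reduction for $p=2$ relies on the quadratic kernel having finite rank. For $1<p<2$ the singularity of $|x-y|^p$ dominates at small scales, and a perturbation of that reduction fails. We instead build rigid groups of aircraft on Chebyshev nodes, which interact as if the kernel had rank one.

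Section 2 formulates the problem, treats a prescribed order, and transforms the choice of the order into a lattice problem. Section 3 gives the algorithm. Section 4 proves the hardness results, using a construction derived in the Appendix. Section 5 lists open problems.

## 2 PROBLEM FORMULATION

There are $N\ge2$ aircraft. Aircraft $i$ must land in its *window* $S_i=[a_i,b_i]$, whose endpoints are integers written in binary. Rational data reduce to this case by scaling. After a translation, $\min a_i=0$ and $L=\max b_i\ge1$. A *schedule* is a vector $t\in\prod_i S_i$. With $P=N(N-1)/2$, the problem is

$$\begin{array}{ll}\textbf{max:}& M_p(t)=\Big(\dfrac1P\displaystyle\sum_{i<j}|t_i-t_j|^p\Big)^{1/p}\\[2mm] \textbf{s.t.:}& t_i\in[a_i,b_i],\qquad i\le N.\end{array}\tag{1}$$

As usual, $M_0$ is the geometric mean, and $M_p(t)=0$ if $p\le0$ and two times coincide. The exponent $p$ is a fixed rational number, and $M_p^*$ is the optimal value.

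The optimum may be irrational. To *solve* (1) therefore means, given $\varepsilon=2^{-q}$, to find a rational schedule with $M_p(t)\ge(1-\varepsilon)M_p^*$. Polynomial time means polynomial in $N$, $\log L$ and $q$.

### 2.1 Closed form solution for a prescribed order

Suppose that a feasible order $t_1\le\dots\le t_N$ is prescribed. Replace $a_i$ by $\max_{k\le i}a_k$ and $b_i$ by $\min_{k\ge i}b_k$, which does not change the ordered schedules. Both endpoint sequences are now nondecreasing, so sorting any schedule gives another schedule. The order constraint can thus be dropped, and a prescribed order is a special case of (1). For $p>1$ this case is settled by a standard argument of interval statistics (compare [16]).

**Lemma 1.** *If $p>1$ and both endpoint sequences are nondecreasing, one of the $N+1$ schedules $(a_1,\dots,a_k,b_{k+1},\dots,b_N)$ is optimal.*

Proof — Let $t$ be a sorted maximizer of the symmetric convex function $E(t)=\sum_{i<j}|t_i-t_j|^p$. Suppose that $t_i>a_i$ and $t_j<b_j$ for some $i<j$. Move these two times apart by equal small amounts to get a schedule $t'$. Then $t$ is a convex combination of $t'$ and of $t'$ with coordinates $i,j$ exchanged. Hence the sum of the terms other than $|t_i-t_j|^p$ has not decreased, while that term has increased. This is impossible.

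It follows that if $k$ is the first index with $t_k>a_k$, then $t_j=b_j$ for all $j>k$. By convexity, $t_k$ can be moved to an endpoint without loss. □

### 2.2 Transformation of the sequencing problem into a lattice problem

We now consider integer landing times, in a slightly larger model. Let $C_1<\dots<C_m$ be disjoint nonempty intervals of integers in $[0,L]$, called *cells*. The allowed times of aircraft $i$ form a union $C_{l_i}\cup\dots\cup C_{r_i}$ of consecutive cells. Ordinary windows fit this model with $m\le2N$, by cutting $\{0,\dots,L\}$ before each $a_i$ and after each $b_i$. Gaps between cells can represent closures of the runway.

Let $\mathcal S=\{s\in\mathbb Z^N: 0\le s_1\le\dots\le s_N\le L\}$, and write $\wedge,\vee$ for the componentwise minimum and maximum. A cost $\Phi:\mathcal S\to\mathbb Q$ is *$L^\natural$-convex* [12] if, for all $s,s'\in\mathcal S$ and all integers $\alpha\ge0$,

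$$\Phi(s)+\Phi(s')\ \ge\ \Phi\big((s-\alpha\mathbf 1)\vee s'\big)+\Phi\big(s\wedge(s'+\alpha\mathbf 1)\big).\tag{2}$$

The case $\alpha=0$ is submodularity. Property (2) is preserved by sums. It holds for any submodular cost that depends only on differences of times. Two examples are relevant here.

- **Pair penalties.** Take $f(s_j-s_i)$, with $i<j$ and $f$ convex on $\{0,\dots,L\}$. The differences between coordinates $j$ and $i$ in $s\vee s'$ and in $s\wedge s'$ lie between $s_j-s_i$ and $s'_j-s'_i$, and have the same sum. Convexity of $f$ then gives submodularity.
- **Propagated delay**, as in appointment scheduling [2]. If the $k$-th landing blocks the runway for a time $D_k$, the $j$-th aircraft waits $\max_{i\le j}(s_i+D_i+\dots+D_{j-1})-s_j$. A maximum of shifted coordinates is submodular. So the total delay, averaged over an explicit list of scenarios for $(D_k)$, satisfies (2).

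Let $s\in\mathcal S$ have all its entries in the cells. Its *count vector* $F=(F_0,\dots,F_m)$ records the number $F_k$ of entries in $C_1\cup\dots\cup C_k$. Let $h_{kl}$ be the number of aircraft with $k<l_i\le r_i\le l$. Call $\mathcal F$ the set of integer solutions of

$$F_0=0,\qquad F_m=N,\qquad F_l-F_k\ge h_{kl}\quad(0\le k<l\le m).\tag{3}$$

**Lemma 2.** *The vector $s$ is the sorted version of a schedule if and only if its count vector belongs to $\mathcal F$.*

Proof — Necessity is clear. For sufficiency, take any set $A$ of aircraft. The cells allowed to at least one of them split into maximal runs of consecutive cells, and each aircraft of $A$ is confined to one run. Summing (3) over the runs shows that these cells contain at least $|A|$ entries of $s$. Hall's theorem then matches the aircraft to the entries. □

The vectors in $\mathcal F$ are nondecreasing. Since (3) consists of difference constraints, $\mathcal F$ is closed under $\wedge$ and $\vee$. For $F\in\mathcal F$, the $i$-th landing takes place in the cell of index $\kappa_F(i)=\min\{k:F_k\ge i\}$. Define

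$$B(F)=\{s\in\mathcal S:\ s_i\in C_{\kappa_F(i)}\text{ for all }i\},\qquad G(F)=\min_{s\in B(F)}\Phi(s).$$

The set $B(F)$ contains the vector that puts each landing at the start of its cell. By Lemma 2, minimizing $\Phi$ over all sorted schedules is the same as minimizing $G$ over $\mathcal F$.

**Lemma 3.** *If $\Phi$ satisfies (2), then $G(F)+G(F')\ge G(F\vee F')+G(F\wedge F')$ for all $F,F'\in\mathcal F$.*

Proof — Let $s$ and $s'$ attain $G(F)$ and $G(F')$. Since $F$ and $F'$ are nondecreasing,

$$\kappa_{F\vee F'}=\kappa_F\wedge\kappa_{F'},\qquad \kappa_{F\wedge F'}=\kappa_F\vee\kappa_{F'}.$$

The cells are ordered, so $s\wedge s'\in B(F\vee F')$ and $s\vee s'\in B(F\wedge F')$. Now apply (2) with $\alpha=0$. □

## 3 SCHEDULING ALGORITHM

We use two published procedures. Both access a rational valued function through evaluations, and their running times are also polynomial in the length of its values.

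**Ring** [13] minimizes a submodular function on a family of subsets of a finite set $V$ that is closed under union and intersection, in time polynomial in $|V|$. It needs the smallest member, the largest member, and, for each element of the largest member, the smallest member containing that element.

**Descent** [12, Section 10.3] minimizes a function $\mathbb Z^N\to\mathbb Q\cup\{+\infty\}$ that satisfies (2) and is finite only within $\{0,\dots,L\}^N$. It needs one point of finite value, and takes time polynomial in $N$ and $\log L$.

**Theorem 1.** *In the cell model, let $\Phi$ be $L^\natural$-convex and computable exactly in polynomial time. The following algorithm finds an integer schedule whose sorted times minimize $\Phi$ over all integer schedules, in all orders of arrival. Its running time is polynomial in $N$, $m$, $\log L$ and the length of the description of $\Phi$.*

**Scheduling algorithm**

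1. Compute the numbers $h_{kl}$.
2. Minimize $G$ over $\mathcal F$ with Ring. Whenever a value $G(F)$ is requested, obtain it by running Descent on $B(F)$.
3. For the minimizer $F^*$, take $s^*\in B(F^*)$ with $\Phi(s^*)=G(F^*)$.
4. Match the aircraft to the entries of $s^*$, and **return** this schedule.

Proof — **Correctness.** Let $s,s'\in B(F)$. The two vectors on the right of (2) are nondecreasing and lie between $s\wedge s'$ and $s\vee s'$, so they belong to $B(F)$. The function equal to $\Phi$ on $B(F)$ and to $+\infty$ elsewhere therefore satisfies (2), and Descent applies.

Encode $F$ by the subset $\{(k,i):1\le i\le F_k\}$ of $V=\{1,\dots,m\}\times\{1,\dots,N\}$. This turns $\vee$ and $\wedge$ into union and intersection, so Ring applies by Lemma 3. By Lemma 2, the matching in step 4 exists and the resulting schedule is optimal.

**Complexity.** The members needed by Ring are the least and greatest solutions of (3), and the least solutions of (3) with one more constraint $F_k\ge i$. These are shortest path computations. Ring requests a number of values polynomial in $mN$, and each takes polynomial time. Step 4 is a bipartite matching. □

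**Corollary 2.** *For every fixed rational $p\le1$, problem (1) can be solved in time polynomial in $N$, $\log L$ and $\log(1/\varepsilon)$.*

Proof — We first bound $M_p^*$ from below. Some pair can be separated by at least 1, so $M_p^*\ge P^{-1/p}$ if $p>0$. If $p\le0$ and two windows are the same single point, every schedule is optimal. In all other cases with $p\le0$, the aircraft can be given distinct multiples of $1/N$, placing the single point windows first. Then $M_p^*\ge1/N$.

Let $\rho$ be the largest power of two such that

$$\rho\le\tfrac12\big(p\varepsilon/(2P)\big)^{1/p}\quad\text{if }p>0,\qquad\qquad \rho\le\tfrac\varepsilon2(4NL)^{-P}\quad\text{if }p\le0 .$$

Then $\log(1/\rho)$ is polynomially bounded. Let $\widetilde M(t)$ be the mean of order $p$ of the numbers $|t_i-t_j|+\rho$. Rounding an optimal schedule down to the grid $\rho\mathbb Z$ gives a schedule with $\widetilde M\ge M_p^*$.

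Measure time in units of $\rho$. Maximizing $\widetilde M$ on the grid means minimizing $\sum_{i<j}f(s_j-s_i)$, where

$$f(x)=-(x+1)^p\ \ (0<p\le1),\qquad f(x)=-\log(x+1)\ \ (p=0),\qquad f(x)=(x+1)^p\ \ (p<0).$$

Each of these functions is convex. To obtain rational values, approximate $f(x)$ within $\eta$ by a fixed deterministic procedure and add $2\eta x^2$. The second differences remain nonnegative, so Theorem 1 applies.

The resulting schedule $t$ minimizes the original sum within $6P\eta(L/\rho)^2$. For $p\ne0$, the function $f$ has constant sign and $|f|\ge(L/\rho+1)^{-|p|}$. For $p=0$, the sum equals $-P\log(\widetilde M/\rho)$. In both cases a polynomially bounded $\log(1/\eta)$ ensures

$$\widetilde M(t)\ge(1-\varepsilon/2)M_p^*.$$

It remains to show that $M_p(t)\ge(1-\varepsilon/2)\widetilde M(t)$. If $p>0$, then

$$M_p(t)^p\ \ge\ \widetilde M(t)^p-\rho^p\ \ge\ (1-p\varepsilon/2)\,\widetilde M(t)^p,$$

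and Bernoulli's inequality concludes. If $p\le0$, the numbers $|t_i-t_j|+\rho$ are at most $2L$, and their geometric mean is at least $\widetilde M(t)\ge1/(2N)$. Each is therefore at least $(4NL)^{-P}$. Removing $\rho$ reduces each by a fraction at most $\varepsilon/2$. □

Theorem 1 also lets us maximize the smallest gap, then the second smallest, and so on. This extends the lexicographic result of [3] to an unknown order.

**Corollary 3.** *For windows $[a_i,b_i]$, one can compute exactly, in polynomial time, a schedule whose $N-1$ consecutive gaps, listed in nondecreasing order, are lexicographically largest among all real schedules.*

Proof — Let $0=d_0<\dots<d_r=L$ be the numbers $(x-x')/k$, where $x\ge x'$ are window endpoints and $1\le k<N$. Put $d_{r+1}=L+1$, $\Lambda=2N^5(L+1)^2$ and

$$f(x)=\sum_{j=1}^{r+1}\Lambda^{-j}\max\{0,d_j-x\}^2 .$$

On $[0,L]$ this function is positive, strictly decreasing and strictly convex. Since $d_j-d_{j-1}\ge N^{-2}$, we have

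$$f(d_{j-1})\ge\Lambda^{-j}N^{-4}\ge Nf(d_j).$$

Hence, among schedules whose gaps all lie in $\{d_0,\dots,d_r\}$, a lexicographically better schedule has a strictly smaller value of $\Phi(s)=\sum_i f(s_{i+1}-s_i)$.

By compactness, both criteria have optimal real schedules. Take a schedule that is optimal for either one. Its first and last landings are window endpoints, since otherwise they could move outward. Any other landing that is not an endpoint is midway between its neighbors, since otherwise a small move toward the midpoint would improve both criteria. So all its gaps lie in $\{d_0,\dots,d_r\}$, and all its times are multiples of $1/N!$.

A minimizer of $\Phi$ on this grid is therefore a minimizer over real schedules, and it is lexicographically optimal. Theorem 1 finds one in polynomial time, because $r=O(N^3)$. □

## 4 HARDNESS RESULTS

### 4.1 Means of order greater than one

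To *evaluate* a real number means to approximate it within $2^{-q}$, with $q$ given in unary. In this section and in the Appendix, constants in $O(\cdot)$ depend only on $p$.

For $0<\gamma<1$, let $\mu$ be the measure $\gamma(\gamma+1)(v-u)^{-\gamma-2}\,du\,dv$ on the intervals $I=[u,v]$ of the line. Direct integration gives

$$|x-y|^{-\gamma}=\mu\{I:\ x\in I,\ y\in I\}\qquad(x\ne y).\tag{4}$$

Given distinct positive integers $x_1,\dots,x_n$ and positive integer weights $\omega_1,\dots,\omega_n$, put

$$W(\sigma)=\sum_{k\ne l}\sigma_k\sigma_l\,\omega_k\omega_l\,|x_k-x_l|^{-\gamma},\qquad\sigma\in\{\pm1\}^n.\tag{5}$$

Theorem 6 in the Appendix shows that evaluating $\min W$ is NP-hard for every fixed rational $\gamma\in(0,1)$.

**Theorem 4.** *For every fixed rational $p>1$, solving (1) with data in binary is NP-hard, even if all windows have the same midpoint.*

Proof — Take windows $[-w_i,w_i]$ with rational $w_i>0$. The convex function $E(t)=\sum_{i<j}|t_i-t_j|^p$ attains its maximum at a vertex $t_i=\sigma_iw_i$, where $\sigma_i=\pm1$. At such a vertex,

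$$E=\frac14\sum_{i,j}\big[(w_i+w_j)^p+|w_i-w_j|^p\big]-\frac14Q(\sigma),$$

$$Q(\sigma)=\sum_{i,j}\sigma_i\sigma_j\big[(w_i+w_j)^p-|w_i-w_j|^p\big].$$

A solution of (1) determines $\max E$ within $p\varepsilon PL^p$. It therefore suffices to prove that evaluating $\min Q$ is NP-hard.

**Case 1: $p=2$.** Here $Q=4(\sum_i\sigma_iw_i)^2$, which is the known reduction from Partition [9].

**Case 2: $p>2$.** Let $c_1,\dots,c_n$ be positive integers with sum $\bar c$. It is NP-complete to decide whether some $\sigma$ satisfies $\sum\sigma_i=0$ and $\sum\sigma_ic_i=0$ [10]. Put $w_i=1+\delta c_i$, with $\delta\bar c\le1$, and $r=\min\{p,3\}>2$. The bracket in $Q$ equals

$$2^p+p2^{p-1}\delta(c_i+c_j)+p(p-1)2^{p-3}\delta^2(c_i+c_j)^2+O\big((\delta\bar c)^r\big).$$

If $\sum\sigma_i\ne0$, then $Q\ge2^p-O(n^2\delta\bar c)$. If $\sum\sigma_i=0$, then

$$Q=p(p-1)2^{p-2}\delta^2\Big(\sum_i\sigma_ic_i\Big)^2+O\big(n^2(\delta\bar c)^r\big).$$

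Choose $\delta$, of polynomial length, so that the first error is at most 1 and the second at most $\delta^2/2$. Then $\min Q\le\delta^2/2$ on positive instances and $\min Q\ge3\delta^2/2$ on negative ones.

**Case 3: $1<p<2$.** Let $\gamma=2-p$. For $w,w'\ge0$,

$$(w+w')^p-|w-w'|^p=p(p-1)\int_0^w\!\!\int_0^{w'}\big[(x+y)^{-\gamma}+|x-y|^{-\gamma}\big]\,dy\,dx .$$

Put $H=\sum_i\sigma_i\mathbf 1_{[-w_i,w_i]}$. This identity and (4) give

$$Q=\frac{p(p-1)}2\iint\frac{H(x)H(y)}{|x-y|^{\gamma}}\,dx\,dy=\frac{p(p-1)}2\int\Big(\int_IH\Big)^2d\mu(I).\tag{6}$$

Fubini's theorem applies because $\gamma<1$.

Take an instance of (5), and let $\Omega=\sum\omega_k$. For each $k$, create a pair of aircraft with half widths $Z+x_k$ and $Z+x_k+\eta\omega_k$. Here $Z$ is a positive integer and $0<\eta\le1/(4\Omega)$.

Suppose that the two aircraft of some pair have equal signs, and take such a pair with $x_k$ largest. Then $H$ is constantly $2$ or constantly $-2$ on $(Z+x_k-\frac12,\,Z+x_k)$. Restricting the last integral in (6) to subintervals of this interval shows that $Q\ge Q_0$, for a constant $Q_0>0$ that depends only on $p$.

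Suppose instead that every pair has opposite signs, and call $\sigma_k$ the sign of the wider window in pair $k$. On the positive axis, $H$ equals $\sigma_k$ on $(Z+x_k,\,Z+x_k+\eta\omega_k]$ and vanishes elsewhere. In the double integral in (6), separate the interactions of each of these intervals with itself, with the others, and with the mirror images. This gives

$$Q=2\eta^p\sum_k\omega_k^p+p(p-1)\eta^2\Big[W(\sigma)+O\big(\eta\Omega^3+\Omega^2Z^{-\gamma}\big)\Big].$$

Since $|W|\le\Omega^2$, this value is $O((\eta\Omega)^p)$, which is below $Q_0$ when $\eta\Omega$ is small. Every minimizer of $Q$ then has opposite signs in all pairs.

The error in the bracket can be made smaller than $2^{-q-1}$ with $\eta$ and $Z$ of polynomial length. Evaluating $\min Q$ therefore evaluates $\min W$, and Theorem 6 concludes the proof. □

### 4.2 Counting the violated separations

When a required separation $\Delta$ cannot be achieved, Theorem 1 minimizes over integer schedules any nondecreasing convex penalty of the shortfalls, provided it can be computed exactly in polynomial time. One might prefer to count the *conflicts*, that is, the pairs with $|t_i-t_j|<\Delta$. Whether zero conflicts is achievable can be decided in polynomial time [1, 11].

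**Theorem 5.** *Given windows $[a_i,b_i]$, possibly reduced to single points, and an integer $\Delta$, minimizing the number of conflicts is strongly NP-hard.*

Proof — Rounding all times down creates no conflict, so we consider integer schedules. We reduce from Vertex Cover [10], on a graph with vertices $1,\dots,n$ and edges $e_1,\dots,e_r$.

Put $\theta_v=(4r+6)v$ and $\Delta=\theta_{n+1}$. Say that the time $\ell\Delta+x$, with $0\le x<\Delta$, has *layer* $\ell$ and *phase* $x$. Two aircraft in one layer always conflict. Two aircraft whose layers differ by at least 2 never conflict. Phase $x$ in layer $\ell$ conflicts with phase $y$ in layer $\ell+1$ exactly when $y<x$.

We create $U=2nr+r$ *main* aircraft.

- For each vertex $v$ and each $1\le\ell\le2r$, an aircraft in layer $\ell$ has the phase window $[\theta_v+2\ell,\ \theta_v+2\ell+3]$.
- For each edge $e_k=\{u,v\}$ with $u<v$, an aircraft in layer $2k-1$ has the phase window $[\theta_u+4k+2,\ \theta_v+4k+2]$.

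Suppose for now that all of them land at endpoints. Let $z_{v,\ell}$ be 0 or 1 according as aircraft $(v,\ell)$ takes its left or right endpoint. Let $v_k\in e_k$ be the vertex whose endpoint is taken by the aircraft of $e_k$.

Aircraft $(v,\ell)$ and $(v,\ell+1)$ conflict exactly when $z_{v,\ell}=1$ and $z_{v,\ell+1}=0$. No other conflict between vertex aircraft depends on the choices. The aircraft of $e_k$, landing at the endpoint $t$, has $\beta(t)+1-z_{v_k,2k}$ conflicts with main aircraft, where $0\le\beta(t)<U$ depends only on $t$.

Next we impose a price $\pi(t)$ on each integer time in $[0,(2r+1)\Delta]$:

- $\pi(t)=U-\beta(t)$ at the endpoints of edge windows;
- $\pi(t)=2U$ at the endpoints of vertex windows, raised to $2U+1$ at the right endpoints in layer $2r$;
- $\pi(t)=3U+1$ elsewhere.

To realize the price at $t$, add $\pi(t)$ copies of a family of aircraft with single point windows at

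$$t\pm\big(\Delta-1+j(2\Delta-1)\big),\qquad 0\le j\le2r+1.$$

A main aircraft conflicts with exactly two members of this family if it lands at $t$, and with exactly one otherwise. The conflicts among the added aircraft are constant.

Moving a main aircraft from the interior of its window to an endpoint lowers its price by at least $U$, and creates fewer than $U$ conflicts with main aircraft. So an optimal schedule uses only endpoints. For such schedules, the number of conflicts is a known constant plus

$$\sum_v\Big[z_{v,2r}+\sum_{\ell<2r}z_{v,\ell}(1-z_{v,\ell+1})\Big]+\sum_k(1-z_{v_k,2k}).\tag{7}$$

Given a vertex cover $X$, set $z_{v,\ell}=1$ exactly for $v\in X$, and choose each $v_k$ in $X$. Then (7) equals $|X|$.

Conversely, the bracket of $v$ is at least 1 whenever some $z_{v,\ell}=1$. These vertices, together with the $v_k$ for which $z_{v_k,2k}=0$, form a cover whose size is at most (7). The minimum of (7) is thus the vertex cover number. The number of aircraft and all the data are polynomially bounded. □

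## 5 SUMMARY, OPEN PROBLEMS

The complexity of (1) is collected below, for fixed rational $p$ and for the limit $p=-\infty$.

| | order prescribed | order free |
|---|---|---|
| $p=-\infty$ | closed form [1] | polynomial [1] |
| $p\le1$ | polynomial | polynomial (Corollary 2) |
| $p>1$ | closed form (Lemma 1) | NP-hard (Theorem 4) |

Three questions remain open. First, the reductions in Theorem 4 use exponentially large integers and exponentially small $\varepsilon$. They do not exclude an algorithm polynomial in $1/\varepsilon$, and we do not know whether one exists for every $p>1$. Second, Theorems 4 and 5 suggest asking which other nonconvex, nonincreasing pair penalties lead to hard problems. Third, the algorithm of Theorem 1 nests two general procedures, so its polynomial bound has high degree, and we have not tested it numerically. A direct algorithm fast enough for real time metering would be of interest.

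## APPENDIX

This Appendix proves the hardness of minimizing (5). Fix a rational $\gamma\in(0,1)$. For a signed measure $\nu$ with finitely many atoms, write

$$W(\nu)=\sum_{x\ne y}\nu\{x\}\,\nu\{y\}\,|x-y|^{-\gamma}.$$

For two such measures with disjoint supports, write $\langle\nu,\nu'\rangle=\iint|x-y|^{-\gamma}\,d\nu(x)\,d\nu'(y)$.

The construction uses scaled copies of one block. For an integer $d\ge2$, let

$$y_k=\frac{3-\cos(k\pi/d)}2\in[1,2],\qquad \nu=\sum_{k=0}^d(-1)^k\lambda_k\,\delta_{y_k},$$

where $\lambda_0=\lambda_d=1$ and all other $\lambda_k=2$. Lemma 4 is a classical property of these nodes, and shows that the block is almost invisible from a distance. Lemma 5 shows that its signs are rigid. For equal weights, the optimality of alternation under convex repulsion is known [6].

**Lemma 4.** *For every $g\in C^d[1,2]$ there is $\xi\in[1,2]$ such that $\int g\,d\nu=4d\,(-4)^{-d}g^{(d)}(\xi)/d!$.*

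Proof — For the Chebyshev polynomial $T_r$,

$$\int T_r(3-2y)\,d\nu(y)=\sum_{k=0}^{2d-1}(-1)^k\cos(rk\pi/d).$$

This sum is 0 for $0\le r<d$, and $2d$ for $r=d$. So $\nu$ annihilates the polynomials of degree less than $d$, and is a multiple of the divided difference on its $d+1$ nodes. The leading coefficient of $T_d(3-2y)$ is $(-4)^d/2$, so the multiple is $4d(-4)^{-d}$. The mean value theorem for divided differences concludes. □

Put $\phi=\int y^{-\gamma}d\nu(y)$. Since $\gamma/d\le\gamma(\gamma+1)\cdots(\gamma+d-1)/d!\le1$, Lemma 4 gives

$$2\gamma\,8^{-d}\le\phi\le4d\,4^{-d}.\tag{8}$$

**Lemma 5.** *Let $0\le\theta\le1$ and $\nu^\theta=\nu+\theta\delta_1$. If $\nu'\ne\pm\nu^\theta$ is obtained from $\nu^\theta$ by changing the signs of some atoms, then $W(\nu')\ge W(\nu^\theta)+\gamma/(2d^4)$.*

Proof — The squares of the atoms are unchanged, so (4) gives

$$W(\nu')-W(\nu^\theta)=\int\big[\nu'(I)^2-\nu^\theta(I)^2\big]\,d\mu(I).$$

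We check that $|\nu'(I)|\ge|\nu^\theta(I)|$ for every interval $I$.

- If $I$ contains neither $y_0$ nor $y_d$, then either $\nu^\theta(I)=0$, or $|\nu^\theta(I)|=2$ and $\nu'(I)\equiv2\pmod4$.
- If $I$ contains $y_d$ but not $y_0$, then $|\nu^\theta(I)|=1$ and $\nu'(I)$ is an odd integer.
- If $I$ contains $y_0$ but not $y_d$, then $|\nu^\theta(I)|=1\pm\theta\le2$ and $\nu'(I)\equiv\pm\nu^\theta(I)\pmod4$.
- If $I$ contains both, then $\nu^\theta(I)=\theta\le1$ and $\nu'(I)\equiv\pm\theta\pmod2$.

Since $\nu'\ne\pm\nu^\theta$, two neighbors $y_k,y_{k+1}$ have the same sign in $\nu'$. Consecutive nodes are at least $\sin^2(\pi/(2d))\ge d^{-2}$ apart. Hence the intervals $[u,v]$ with

$$y_k-d^{-2}<u<y_k,\qquad y_{k+1}<v<y_{k+1}+d^{-2}$$

contain only these two nodes, and the integrand is at least 4 on them. They have length at most 2, so their measure under $\mu$ is at least $\gamma/(8d^4)$. □

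**Theorem 6.** *For every fixed rational $\gamma\in(0,1)$, evaluating the minimum of (5), with data in binary, is NP-hard.*

Proof — Let $c_1,\dots,c_n$ be an instance of Partition, with sum $\bar c$. Take the least integer $d\ge n+1$, and then the least power of two $R$, such that

$$4^d\ge96\,\bar c^{\,2}d^6/\gamma,\qquad R^\gamma\ge50\,d\,\bar c^{\,2}\,64^d/\gamma^2 .$$

Then $d=O(n+\log\bar c)$, $\log R=O(d)$ and $R\ge4$. By (8),

$$6d\,\bar c^{\,2}\phi\le\frac{\gamma}{4d^4},\qquad 50\,d\,R^{-\gamma}\le\frac{\phi^2}{4\bar c^{\,2}}.\tag{9}$$

In particular, $\phi\le1$.

For $1\le i\le n$, put $\theta_i=\phi R^{-\gamma i}$. Let $\nu_i$ be the image of $c_iR^{\gamma i}\nu^{\theta_i}$ under the map $y\mapsto R^iy$. This block is supported in $[R^i,2R^i]$, and its total variation is at most $3dc_iR^{\gamma i}$. The points of our instance of (5) are the atoms of all the blocks, and the weights are their absolute masses. We make these data integral at the end.

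**Interaction of two blocks.** For $0\le z\le\frac12$, define $g_j(z)=\int(y-z)^{-\gamma}d\nu^{\theta_j}(y)$. The potential of $\nu_j$ at a point $0\le x\le R^j/2$ is

$$\int|x-y|^{-\gamma}\,d\nu_j(y)=c_j\,g_j(x/R^j).$$

We have $g_j(0)=\phi+\theta_j$, and differentiation gives $|g_j^{(r)}(z)|/r!\le6d\,2^r$. Consequently,

$$|g_j(z)-\phi|\le25\,d\,R^{-\gamma}\le\phi\qquad(0\le z\le2/R).\tag{10}$$

For $i<j$,

$$\langle\nu_i,\nu_j\rangle=c_ic_j\Big[\phi\,g_j(R^{i-j})+R^{\gamma i}\int g_j(R^{i-j}y)\,d\nu(y)\Big].$$

By Lemma 4 and $d\ge n+1$, the second term in the bracket has absolute value at most

$$R^n\cdot4d\,4^{-d}\cdot6d\,2^d\,R^{-d}\le27/R\le25\,d\,R^{-\gamma}.$$

Combining this bound with (9) and (10), we get

$$\big|\langle\nu_i,\nu_j\rangle-c_ic_j\phi^2\big|\le c_ic_j\,\frac{\phi^2}{4\bar c^{\,2}}.\tag{11}$$

**Regular signs.** Call a choice of signs *regular* if each block $i$ carries $\tau_i\nu_i$ for some $\tau_i=\pm1$. Put $W_0=\sum_iW(\nu_i)$ and $W_1=W_0-\phi^2\sum_ic_i^2$. By (11), every regular choice satisfies

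$$\Big|W-W_1-\phi^2\Big(\sum_i\tau_ic_i\Big)^2\Big|\le\frac{\phi^2}4.\tag{12}$$

**Irregular signs.** Let the blocks carry $\nu_1',\dots,\nu_n'$, and let $m$ be the largest index with $\nu'_m\ne\pm\nu_m$. The scaling of block $i$ multiplies its energy by $c_i^2R^{\gamma i}$. Lemma 5 therefore gives

$$\sum_iW(\nu_i')\ge W_0+\frac{\gamma}{2d^4}R^{\gamma m}.$$

We claim that $|\langle\nu'_i,\nu'_j\rangle|\le6d\phi\,c_ic_jR^{\gamma m}$ for all $i<j$.

- If $j\le m$, the two supports are at least $R^j/2$ apart. The total variations give the bound $18d^2c_ic_jR^{\gamma i}\le18d^2c_ic_jR^{\gamma(m-1)}$, which suffices by (9).
- If $i\le m<j$, then $\nu'_j=\pm\nu_j$. By (10), its potential on block $i$ is at most $2c_j\phi$ in absolute value. Block $i$ has total variation at most $3dc_iR^{\gamma m}$.
- If $m<i$, then (11) gives the bound $2c_ic_j\phi^2$.

Summing over ordered pairs and using (9), we obtain

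$$W\ \ge\ W_0+R^{\gamma m}\Big(\frac\gamma{2d^4}-6d\,\bar c^{\,2}\phi\Big)\ \ge\ W_0+\frac{\gamma}{4d^4}\ \ge\ W_1+\phi^2 .$$

**Conclusion.** If the Partition instance has a solution, (12) gives $\min W\le W_1+\phi^2/4$. Otherwise, every choice of signs has $W\ge W_1+3\phi^2/4$.

The points are at least $d^{-2}$ apart, and the weights are at least 1. The points, the weights and $1/\phi$ all have polynomially bounded logarithms. These numbers and $W_1$ can be evaluated in polynomial time. Rounding the points and weights to polynomially many binary digits therefore changes every value of $W$ by less than $\phi^2/8$. Multiplying them by a power of two makes them integers, and multiplies $W$ by a known factor. Evaluating the minimum of the resulting instance decides Partition. □
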